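# Infimum Gaps and the Sharp Relaxed Maximum Principle for Arbitrary Closed Endpoint Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palladino and Vinter showed that a relaxed process at which there is an infimum gap satisfies an abnormal Maximum Principle. For nonsmooth dynamics their costate inclusion is weaker than the one in the Maximum Principle for the relaxed problem, and they asked whether the sharp inclusion can be used instead. We prove that it can, under their hypotheses: dynamics measurable in time and Lipschitz in the state, compact control sets, a pathwise state constraint, and an arbitrary closed endpoint set. The main step is a relaxation theorem that involves no multipliers. Suppose that the relaxed endpoint constraint has a local linear error bound, which persists when the control is held fixed on a small set of times. Then the relaxed trajectory is a uniform limit of ordinary trajectories that satisfy the constraint exactly. The approximating controls can be taken to be finite concatenations of members of any dense class. As a consequence, normal trajectories of Lipschitz control-affine systems with a fixed compact convex control set can be approximated by admissible bang-bang trajectories with finitely many switchings.

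## 1. Introduction

This paper concerns the problem

$$
(P)\quad\begin{cases}\text{Minimize } g(x(0),x(1))\ \text{ subject to}\\ \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{a.e. on }[0,1],\\ (x(0),x(1))\in C,\end{cases}
$$

where $x(t)\in\mathbb R^n$, $U(t)\subset\mathbb R^m$ and $C\subset\mathbb R^{2n}$ is closed. In the relaxed problem $f$ is replaced by

$$
F(t,x,v)=\sum_{j=0}^n\lambda^jf(t,x,u^j),\qquad v=(\lambda^j,u^j)_{j=0}^n,
$$

with $\lambda^j\ge0$, $\sum\lambda^j=1$ and $u^j\in U(t)$. A *relaxed process* $(x,v)$ consists of a measurable relaxed control and a corresponding trajectory. It is *admissible* if it satisfies the constraints. Ordinary processes are regarded as relaxed ones.

There is a *local infimum gap* at an admissible relaxed process $(\bar x,\bar v)$ if, for some $\delta>0$, every admissible ordinary process with $\|x-\bar x\|_{L^\infty}\le\delta$ has cost at least $g(\bar x(0),\bar x(1))+\delta$.

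Warga [12, 13] discovered that gaps force abnormality. Palladino and Vinter [9] proved such a relation, which they call Type B, for Lipschitz dynamics and any closed set $C$. With $H(t,x,p,u)=p\cdot f(t,x,u)$, their abnormal costate satisfies

$$
-\dot p(t)\in\sum_j\bar\lambda^j(t)\,\mathrm{co}\,\partial_xH(t,\bar x(t),p(t),\bar u^j(t)).\tag{1}
$$

The Maximum Principle for the relaxed problem has instead

$$
-\dot p(t)\in\mathrm{co}\,\partial_x\Big[\sum_j\bar\lambda^j(t)H(t,\cdot,p(t),\bar u^j(t))\Big](\bar x(t)).\tag{2}
$$

The set in (2) can be much smaller, because nonsmooth terms can cancel in the sum. Their theorem therefore leaves open whether a process that is normal for the relaxed Maximum Principle can have a gap. They pose this question in the third comment after [9, Thm. 2.2]. The same discrepancy remains in the later work of Fusco and Motta [4, Remark 2.4].

The question lies between the two standard methods.

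- *Perturbation arguments* [4, 9] handle any closed set. But they differentiate along chattering controls, which produces (1).
- *Fixed point arguments* [5, 8, 13] differentiate the relaxed dynamics and use chattering only as a uniformly small perturbation. But they need a suitable approximating cone to the target.

An example of Bressan [1] shows that even the Clarke tangent cone need not be such a cone. Sussmann [10] deduced from it that some topological maximum principles fail with the Clarke normal cone. Motta, Palladino and Rampazzo [7] recently reconciled the two methods for targets that are locally prox-regular or locally contain their tangent cone. For smooth data, the approximation of relaxed trajectories under exact equality constraints is also treated by Dmitruk [3].

Under the hypotheses of [9], with no further condition on $C$, we prove the following.

**(A)** A linear error bound for the relaxed endpoint constraint, which persists when the control is held fixed on small time sets, excludes a gap (Thm. 2.1).

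**(B)** A gap implies the abnormal Maximum Principle with inclusion (2) and the limiting normal cone, also in the presence of state constraints (Thms. 2.2 and 3.1).

Statement (B) follows from (A) by a familiar use of Ekeland's principle. The proof of (A) uses neither degree theory nor derivatives. On each short interval we try to join the endpoints of the relaxed trajectory by an ordinary trajectory. Each failure exhibits a new direction in which ordinary controls can move the state, and we arrange for this extra dimension to remain available at every smaller scale. Failures cannot be nested more than $n$ deep, so they are confined to a small set of times. There the error bound absorbs them.

Raising a dimension until no new direction appears is the idea of Krener's theorem [6], although no Lie brackets or manifolds are available here. We also use the convexifying effect of long sums, as in the Shapley–Folkman lemma, and an iteration of Lyusternik–Graves type.

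*Notation.* $\mathbb B$ is the closed unit ball and $d_C$ is the distance to $C$. The limiting normal cone and limiting subdifferential are written $N_C$ and $\partial$. See [2, 11].

## 2. Conditions Excluding an Infimum Gap

Fix an admissible relaxed process $\bar a=(\bar x,\bar v)$. We assume:

**(H1)** $f(\cdot,x,u)$ is measurable, $f(t,\cdot,\cdot)$ is continuous, and $U$ is Borel measurable with nonempty compact values.

**(H2)** There are $\epsilon>0$ and an integrable function $\kappa\ge1$ such that
$$|f(t,x,u)|\le\kappa(t),\qquad |f(t,x,u)-f(t,x',u)|\le\kappa(t)|x-x'|$$
for $x,x'\in\bar x(t)+\epsilon\mathbb B$, $u\in U(t)$ and a.e. $t$.

For a set of times $Z$ put $|Z|=\int_Z\kappa$. On relaxed processes we use Ekeland's metric
$$d\big((x,v),(x',v')\big)=|x(0)-x'(0)|+|\{t:v(t)\ne v'(t)\}|.$$

A set $\mathcal V$ of ordinary controls is *dense* if, for every relaxed control $v$ and every $\eta>0$, there is $u\in\mathcal V$ with
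$$
\Big|\int_0^t\big[f(s,\bar x(s)+e,u(s))-F(s,\bar x(s)+e,v(s))\big]ds\Big|\le\eta\quad\text{for all }t\text{ and all }|e|\le\epsilon.\tag{3}
$$
The classical chattering lemma [12, Ch. IV] says that the set of all ordinary controls is dense.

A *$\mathcal V$-control* is a control that agrees with a member of $\mathcal V$ on each interval of some finite partition. A relaxed process is *approximable* if, for every dense $\mathcal V$, its trajectory is a uniform limit of admissible trajectories of $\mathcal V$-controls. At an approximable process there is no local infimum gap for any continuous cost.

**Definition.** The process $\bar a$ is *stable* if there are $K,\rho>0$ with the following property. Whenever $a=(x,v)$ is a relaxed process with $d(a,\bar a)<\rho$ and $Z$ is measurable with $|Z|<\rho$, there is a relaxed process $a'=(x',v')$ such that
$$(x'(0),x'(1))\in C,\qquad v'=v\text{ on }Z,\qquad d(a,a')\le K\,d_C(x(0),x(1)).$$

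**Theorem 2.1.** *Under (H1) and (H2), a stable admissible relaxed process for $(P)$ is approximable.*

**Theorem 2.2.** *Assume (H1) and (H2). Suppose that $\bar a$ is not approximable, as is the case if $g$ is continuous and there is a local infimum gap at $\bar a$. Then there is a nonzero $p\in W^{1,1}$ that satisfies (2),*
$$(p(0),-p(1))\in N_C(\bar x(0),\bar x(1)),$$
*and*
$$p(t)\cdot\dot{\bar x}(t)=\max_{u\in U(t)}H(t,\bar x(t),p(t),u)\quad\text{a.e.}$$

**Comments.**

(1) Stability is a property of the relaxed problem alone. Any criterion that establishes it, with any notion of generalized derivative, is therefore a criterion for the absence of a gap.

(2) Stability is assumed only near $\bar a$ in the strong metric $d$. Such a neighborhood usually contains no ordinary process, so the error bound cannot simply be applied to a chattering approximation.

(3) The proof uses the freedom to fix the control on $Z$. We make no claim when the error bound is known only for $Z=\emptyset$.

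## 3. State Constraints

Let $(S)$ be problem $(P)$ with the added constraint $h(t,x(t))\le0$ for all $t$. Admissibility, and hence approximability, now includes this constraint. We assume:

**(H3)** On the tube in (H2), $h$ is upper semicontinuous and is Lipschitz in $x$ with a constant $k_h$.

Let $\partial_x^>h(t,x)$ be the convex hull of all limits of gradients $\nabla_xh(t_i,x_i)$, where $(t_i,x_i)\to(t,x)$ and $h(t_i,x_i)>0$.

A *multiplier set* for $\bar a$ consists of $\lambda\ge0$, $p\in W^{1,1}$, a finite nonnegative measure $\mu$ and a $\mu$-integrable function $m$ satisfying (i)–(v) below. Here $q(t)=p(t)+\int_{[0,t)}m\,d\mu$ for $t<1$, and $q(1)=p(1)+\int_{[0,1]}m\,d\mu$.

(i) $\|p\|_{L^\infty}+\|\mu\|+\lambda\ne0$.

(ii) $-\dot p(t)\in\mathrm{co}\,\partial_x[q(t)\cdot F(t,\cdot,\bar v(t))](\bar x(t))$ a.e.

(iii) $(p(0),-q(1))\in\lambda\,\partial g(\bar x(0),\bar x(1))+N_C(\bar x(0),\bar x(1))$.

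(iv) $q(t)\cdot\dot{\bar x}(t)=\max_{u\in U(t)}q(t)\cdot f(t,\bar x(t),u)$ a.e.

(v) $m(t)\in\partial_x^>h(t,\bar x(t))$ $\mu$-a.e., and $\operatorname{supp}\mu\subset\{t:h(t,\bar x(t))=0\}$.

The set is *abnormal* if $\lambda=0$, in which case $g$ plays no role.

The Maximum Principle [11, Thm. 9.3.1] provides a multiplier set at every $L^\infty$-local minimizer of the relaxed problem with a locally Lipschitz cost. It requires only joint measurability of the dynamics in time and control, so measurable integral costs can be included by state augmentation.

**Theorem 3.1.** *Assume (H1)–(H3), and let $\bar a$ be an admissible relaxed process for $(S)$.*

*(a) If $\bar a$ has no abnormal multiplier set, then every admissible relaxed process in some $d$-neighborhood of $\bar a$ is approximable.*

*(b) If $g$ is continuous and there is a local infimum gap at $\bar a$, then (i)–(v) hold with $\lambda=0$.*

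Part (b) answers the question of [9] in the full generality of that paper. Part (a) also gives a necessary condition for the unrelaxed problem.

**Theorem 3.2.** *Assume (H1)–(H3), and let $g$ be locally Lipschitz. Suppose that no admissible ordinary trajectory in some $L^\infty$-neighborhood of $\bar x$ has lower cost than $\bar x$. Then $\bar a$ has a multiplier set.*

In particular, a strong local minimizer of $(S)$ satisfies the sharp conditions (i)–(v) for every relaxed control that generates its trajectory, whether or not it is a relaxed minimizer. We do not address the separate question in [9] about the averaged inclusion in their Type A relation.

## 4. An Example

For a real parameter $\alpha$, take
$$\dot x_1=u,\qquad \dot x_2=\alpha x_2+2u|x_2|+x_1^2,\qquad u\in\{-1,1\},$$
with $x_1(0)=x_1(1)=0$ and $x_2(0)=x_2(1)$. Let $\bar x\equiv0$, generated by equal weights on the two controls.

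Whenever $|\alpha|\le2$, the costate $p\equiv(0,1)$ satisfies (1), the maximum condition and abnormal transversality. So (1) gives no information in this range.

The averaged field is $(0,\alpha x_2+x_1^2)$. The abnormal conditions with (2) therefore read
$$p_1=0,\qquad-\dot p_2=\alpha p_2,\qquad p_2(0)=p_2(1).$$
For $\alpha\ne0$ they force $p=0$, and Thm. 2.2 shows that the process is approximable.

For $\alpha=0$, put $y=x_2\exp(-2x_1\operatorname{sgn}x_2)$. Along an ordinary trajectory $x_1$ and $x_2$ are nonzero a.e., and
$$\dot y=x_1^2\exp(-2x_1\operatorname{sgn}x_2)>0\quad\text{a.e.}$$
The constraints require $y(0)=y(1)$, so no ordinary process is admissible. In this family, (2) detects exactly when approximation fails.

## 5. Proofs

### 5.1. Normalizations

Extend $f$ to all $x$ by projecting $x$ onto $\bar x(t)+\epsilon\mathbb B$, and use $\int_0^t\kappa$ as the time variable. The time interval becomes $[0,T]$, $|Z|$ becomes Lebesgue measure, and $f$ is bounded by 1 and 1-Lipschitz in $x$. None of the assertions is affected. Gronwall's inequality gives $\|x-x'\|_{L^\infty}\le2e^Td(a,a')$.

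For $I=[\alpha,\beta]$, let $\Delta_I^v(\xi)=x(\beta)-\xi$, where $x$ is the trajectory of $v$ with $x(\alpha)=\xi$. If $|I|\le1/2$, then $\Delta_I^v$ is $2|I|$-Lipschitz.

Fix a dense class $\mathcal V$. For every relaxed control $v$,
$$
\inf_{u\in\mathcal V}\ \sup_{I,\xi}|\Delta_I^u(\xi)-\Delta_I^v(\xi)|=0.\tag{4}
$$
Indeed, for any trajectory $x$, the projection of $x-\bar x$ onto $\epsilon\mathbb B$ is 2-Lipschitz in time. Approximate it by a step function on a fixed fine partition, and apply (3) and Gronwall's inequality.

### 5.2. Deduction of Thms. 2.2, 3.1 and 3.2 from Thm. 2.1

For small $\gamma\ge0$ put
$$h_\gamma(t,x)=\max_{|e|\le\gamma}h(t,x+e),\qquad \Psi_\gamma(a)=\max\Big\{d_C(x(0),x(T)),\ \max_th_\gamma(t,x(t))\Big\}.$$
The next lemma adapts the perturbation argument of [9, Section 5.1] to the relaxed problem.

**Lemma 5.1.** *Suppose that $\bar a$ has no abnormal multiplier set. Then there are $K,\rho>0$ with the following property. If $d(a,\bar a)$, $|Z|$ and $\gamma$ are less than $\rho$, there is a relaxed process $a'$, with the same control as $a$ on $Z$, such that $\Psi_\gamma(a')=0$ and $d(a,a')\le K\Psi_\gamma(a)$.*

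*Proof.* Otherwise the assertion fails with $K=i$ and $\rho=i^{-2}$, for some $a_i,Z_i,\gamma_i$. Note that $\Psi_{\gamma_i}(a_i)=O(i^{-2})$.

Apply Ekeland's principle to the processes in a small closed ball about $\bar a$ whose controls agree with that of $a_i$ on $Z_i$. We obtain $b_i=(x_i,v_i)$ that minimizes $\Psi_{\gamma_i}+i^{-1}d(\cdot,b_i)$ and satisfies $d(a_i,b_i)\le i\Psi_{\gamma_i}(a_i)$. Hence $b_i\to\bar a$ and $\Psi_{\gamma_i}(b_i)>0$.

Let $c_i=\max_th_{\gamma_i}(t,x_i(t))$. If $c_i\le0$, then $\Psi_{\gamma_i}=d_C$ near $b_i$, and we apply the Maximum Principle without a state constraint. If $c_i>0$, we add a constant state $c$ and apply it to the cost $\max\{d_C,c\}+i^{-1}d(\cdot,b_i)$, with the constraint $h_{\gamma_i}-c\le0$.

The endpoints are free, and the transversality condition for $c$ bounds the mass of the measure by the cost multiplier. So the cost multiplier is nonzero, and we normalize it to 1. Using the max rule, in both cases we obtain $p_i,\mu_i,m_i,q_i$ with the following properties.

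- Inclusion (ii) holds along $b_i$, and (iv) holds off $Z_i$ with error at most $1/i$.
- The measure $\mu_i$ is supported where $h_{\gamma_i}(t,x_i(t))>0$, and $m_i(t)\in\partial_x^>h_{\gamma_i}(t,x_i(t))$ $\mu_i$-a.e.
- We have $\|\mu_i\|\le1$ and
$$(p_i(0),-q_i(T))\in(1-\|\mu_i\|)\zeta_i+i^{-1}\mathbb B.\tag{5}$$
If $\|\mu_i\|<1$, then $\zeta_i$ is a unit proximal normal to $C$ at a point nearest to $(x_i(0),x_i(T))$.

Suppose that $h_\gamma(t,x)=h(t,x+e)>0$ with $|e|\le\gamma$, and that $\nabla_xh_\gamma(t,x)$ exists. This gradient is a Fréchet supergradient of $h(t,\cdot)$ at $x+e$, so it belongs to $\partial_x^>h(t,x+e)$. It follows that the upper limit of the graphs of $t\mapsto\partial_x^>h_{\gamma_i}(t,x_i(t))$ lies in the graph of $t\mapsto\partial_x^>h(t,\bar x(t))$, which is compact and has convex values.

By the convergence theorem for measures [11, Prop. 9.2.1], along a subsequence $\mu_i\to\mu$ and $m_i\mu_i\to m\mu$ weakly\*, with (v) satisfied. We may also assume that $p_i\to p$ uniformly, $\dot p_i\to\dot p$ weakly in $L^1$, and $q_i\to q$ a.e. and at $T$.

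Finally, arrange that $\sum_i(|Z_i|+d(b_i,\bar a))<\infty$. For a.e. $t$ we then have $t\notin Z_i$ and $v_i(t)=\bar v(t)$ for all large $i$. Upper semicontinuity of the generalized gradient and Mazur's lemma give (ii), and (iv) follows directly. The limit of (5) gives (i) and (iii) with $\lambda=0$. This is a contradiction. ∎

*Proof of Thm. 3.1.* The hypothesis of (a) also holds when $h$ is replaced by $-1$. By Lemma 5.1, every process near $\bar a$ with endpoints in $C$ is therefore stable for $(P)$.

Let $a$ be admissible for $(S)$ and near $\bar a$, and let $\gamma>0$ be small. The lemma gives $a'$ with $d(a,a')\le Kk_h\gamma$ and $\Psi_\gamma(a')=0$. By Thm. 2.1, some $\mathcal V$-control has a trajectory within $\gamma$ of $x'$ with endpoints in $C$. This trajectory satisfies $h\le0$. Letting $\gamma\to0$ proves (a), and (b) follows. ∎

Thm. 2.2 is the contrapositive of (a) in the case $h\equiv-1$.

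*Proof of Thm. 3.2.* We may assume that there is no abnormal multiplier set. By Thm. 3.1(a), $\bar a$ then minimizes the relaxed cost in a $d$-neighborhood. Add a state $y$ with $y(0)=0$ and $\dot y=\mathbf 1_{\{v\ne\bar v(t)\}}$. This makes $\bar a$ an $L^\infty$-local minimizer, so the Maximum Principle applies. The costate of $y$ vanishes, and (i)–(v) result. ∎

The rest of this section proves Thm. 2.1.

### 5.3. Towers and frames

A tower records, at successively finer resolutions, a family of ordinary controls that moves the state in at least $k$ independent directions. These motions may be one-sided.

In the graphs below, every vertex is adjacent to itself. A *chain* is a finite sequence of successively adjacent vertices. Each vertex $p$ has a *base* $b(p)\in\mathbb R^n$ and an *increment* $D(p)\in\mathbb R^n$, which stand for an initial state and the resulting displacement. The *diameter* of a chain is the diameter of its set of increments.

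**Definition.** Let $\theta\le1/2$ and $A\ge2$. A *tower of rank $k$* on an interval $I$, with constants $(\theta,A)$, consists of:

- nonempty graphs $G_r$ at the *scales* $r=r^*,\theta r^*,\theta^2r^*,\dots$, where $r^*$ is a power of $\theta$;
- a relation declaring certain vertices of $G_{\theta r}$ to be *children* of a vertex of $G_r$;
- a set $\mathcal U$ of $\mathcal V$-controls on $I$ that is compact in Ekeland's metric.

For every $p\in G_r$ we require the following.

**(T1)** Some $u\in\mathcal U$ satisfies $|\Delta_I^u(b(p))-D(p)|\le Ar$. Also $|D(q)-D(p)|\le Ar$ if $q$ is adjacent to $p$ or is a child of $p$.

**(T2)** If $|\xi-b(p)|\le r/|I|$, then $p$ has a child with base $\xi$.

**(T3)** Let $q$ be adjacent to $p$, and let $p',q'$ be children of $p,q$ with $|b(p')-b(q')|\le\theta r/|I|$. Then $p'$ and $q'$ are joined by a chain of diameter at most $Ar$, each of whose bases is $b(p')$ or $b(q')$.

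**(T4)** If $Ar\le s\le r^*$, then $p$ lies on a chain of constant base and of diameter at most $s$ that contains vertices $p_0,\dots,p_k$ with
$$\Big|\sum_{l=1}^kc_l\big(D(p_l)-D(p_0)\big)\Big|\ge\frac sA|c|\quad\text{for all }c\in\mathbb R^k.$$

A *descendant* of $p\in G_r$ is obtained by repeatedly taking children, all with one and the same base. Its increment is within $2Ar$ of $D(p)$. Iterating (T3) and summing a geometric series gives:

**(T3′)** If $p',q'\in G_{r'}$ are descendants of adjacent vertices of $G_r$ and $|b(p')-b(q')|\le r'/|I|$, then they are joined by a chain of diameter at most $5Ar$, each of whose bases is $b(p')$ or $b(q')$.

Many towers together give two-sided motions. A *team* is a finite family of towers of rank $k$ with constants $(\theta,A)$. A *tuple* $P=(p_c)$ consists of one vertex from each tower, all at the same scale. Tuples are adjacent if they are adjacent in each component. Put
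$$D(P)=\sum_cD(p_c),\qquad\|P-P'\|=\sum_c|D(p_c)-D(p_c')|,\qquad\Lambda=2nA.$$
A chain of tuples is *$R$-near $P$* if each member $P'$ has the same bases as $P$ and satisfies $\|P'-P\|\le\Lambda R$.

A *frame* at $P$, of radius $R$ and accuracy $\eta$, consists of a $k$-dimensional subspace $E\subset\mathbb R^n$ and a map $\psi$ from $E\cap R\mathbb B$ to tuples, with $\psi(0)=P$. Any two tuples $\psi(y),\psi(y')$ must be joined by a chain that is $R$-near $P$ and whose members $P'$ satisfy
$$\operatorname{dist}\big(D(P')-D(P),[y,y']\big)\le\eta R.$$

**Lemma 5.2.** *For $\eta\in(0,1)$ there are integers $\nu$ and $q$, depending only on $n,A,\eta$, with the following property. Take a team of $\nu$ towers and a tuple $P$ at scale $r$. Let $R\ge qr$ be at most the top scale of each tower. Then a chain $R$-near $P$ joins $P$ to a tuple that has a frame of radius $R$ and accuracy $\eta$.*

*Proof.* For $k=0$ take the empty team. Otherwise choose $q\ge3nA/\eta$, and apply (T4) to each component with $s=AR/q$. This gives matrices with columns $(D(p_l)-D(p_0))/s$ in the unit ball. If $\nu$ is large, $2kq$ of these matrices have their columns within $1/q$ of those of one of them, $W$.

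Divide the corresponding towers into $k$ lists of $2q$, and leave the other components fixed. For $\mathbf j\in\{-q,\dots,q\}^k$, define $P_{\mathbf j}$ by placing the first $q+j_l$ members of list $l$ at their vertex $p_l$, and the remaining members at $p_0$. Then
$$|D(P_{\mathbf j})-D(P_{\mathbf 0})-sW\mathbf j|\le ks.$$

Let $E$ be the range of $W$. If $y=sWc$ and $|y|\le R$, then $|c|\le q$. Set $\psi(y)=P_{\lfloor c\rfloor}$, rounding each coordinate down.

As $y$ traverses a segment, carry out the unit changes of $\lfloor c\rfloor$ one at a time, each by moving a single component along its chain. The increments, relative to $D(P_{\mathbf 0})$, stay within $(2k+1)s\le\eta R$ of the segment.

All the tuples used, including those on the way from $P$ to $P_{\mathbf 0}$, have the same bases and are within $2kqs\le\Lambda R$ of each other. So $\psi$ is the required frame at $P_{\mathbf 0}$. ∎

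### 5.4. Configurations

Fix $k\in\{0,\dots,n\}$ and $(\theta,A)$. Let $J=[\alpha,\beta]$ have length $\ell$. Suppose it contains $N=4\nu$ nonoverlapping intervals $I_c$ of a common length $\ell'\le\ell/20$, each carrying a tower of rank $k$ with these constants. For $k=0$ we take $N=0$.

Divide the towers into four teams, and group the teams into two *crews* of two teams each. The two teams of a crew will take turns holding a frame. The two crews will take turns being refined.

Put
$$r_i=(\theta')^i,\qquad R_i=Lr_i,\qquad\sigma_i=\frac{r_i}{20\ell'}\ge\frac{r_i}{\ell},$$
where $\theta'$ is a power of $\theta$ with $\theta'\le(10^5n^2\Lambda)^{-1}$. We consider only indices $i$ for which $R_{i-1}$ is below the top scales of all the towers.

Call a quantity *negligible* if it is bounded by an absolute constant times
$$\eta R_i+(N+1)Ar_{i-1}+\ell\Lambda R_i.$$
Choose $\eta$ small, then $\nu$ and $q$ by Lemma 5.2, then $L\ge q$ large, and finally an upper bound for $\ell$. We do this so that
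$$
\text{each negligible quantity below is less than }\frac{R_{i+1}}{10^4n^2},\qquad 100\Lambda R_i<\sigma_{i+1}.\tag{6}
$$
These choices depend only on $n,k,\theta,A$. In particular they do not depend on $\ell/\ell'$.

Let $v_\tau$, $0\le\tau\le1$, be a path of relaxed controls on $J$ that is continuous in Ekeland's metric. Given $\xi$, $\tau$ and vertices $p_c$, define the *nominal trajectory* as follows. It starts at $\xi$, follows $v_\tau$ outside the intervals $I_c$, and jumps by $D(p_c)$ across $I_c$. Write $X_c$ for its value at the left end of $I_c$, and $D$ for its total increment over $J$.

Suppose that $\xi$ and the jumps are changed, and that the sum of the lengths of the changes is $S$. By Gronwall's inequality, the resulting changes satisfy
$$
|\delta X_c|\le2S,\qquad\Big|\delta D-\sum_c\delta D(p_c)\Big|\le2\ell S.\tag{7}
$$

Call $\tau$ and $\tau'$ *$r$-close* if the oscillation of the nominal trajectory, as the parameter runs between them, has supremum less than $r$. The supremum is over all times, initial states and jumps.

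A *configuration of level $i$* consists of a base $\xi$, a parameter $\tau$, vertices $p_c$ and one or two frames, subject to the following rules.

- Crew number $i\bmod2$ is *active* and has its vertices at scale $r_i$. The other crew has its vertices at scale $r_{i-1}$.
- One or both active teams carry a frame at their tuple, of radius $R_i$ and accuracy $\eta$.
- The bases agree approximately with the nominal trajectory:
$$
|b(p_c)-X_c|<5\sigma_i\ \text{ in the active crew},\qquad|b(p_c)-X_c|<9\sigma_{i-1}\ \text{ in the other}.\tag{8}
$$

The increment of a configuration is its nominal increment $D$. Two configurations are *adjacent* if their bases differ by at most $r_i/\ell$, their parameters are $r_i$-close, corresponding vertices are adjacent, and some team has the same tuple and the same frame in both. Their increments then differ by at most $3r_i+2NAr_{i-1}$.

Associate with a configuration the control $u$ that equals $v_\tau$ outside the $I_c$ and is given by (T1) on each $I_c$. By (8),
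$$
|\Delta_J^u(\xi)-D|\le2N(A+1)r_{i-1}.\tag{9}
$$

Let $z$ be a configuration of level $i$, and let $|\xi'-\xi|\le r_i/\ell$. A *child* of $z$ with base $\xi'$ is any configuration obtained as follows.

1. Keep $\tau$ and the vertices of the active crew, and discard the frames.
2. Replace each other vertex by a descendant at scale $r_{i+1}$. Its base must be within $\sigma_{i+1}$ of the value $X_c$ computed from $\xi'$ and the remaining data of $z$.
3. Move each of these two teams, along a chain $R_{i+1}$-near its new tuple, to a tuple with a frame. Record both frames.

Step 2 is possible by (T2), because $9\sigma_{i-1}+2\sigma_i\le r_{i-1}/\ell'$. Step 3 is possible by Lemma 5.2.

A configuration $w$ of level $i+1$ *lies over* $z$ if:

- it retains the vertices of the active crew of $z$;
- $|D(w)-D(z)|\le3\Lambda R_{i+1}$;
- it satisfies (8), at its own level, with 4 and 8 in place of 5 and 9.

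By (6) and (7), the three steps always produce a configuration that lies over $z$.

**Lemma 5.3.** *Let $w,w'$ be children of adjacent configurations $z,z'$ of level $i$, and suppose that the bases of $w,w'$ differ by at most $r_{i+1}/\ell$. Then there is a chain from $w$ to $w'$ whose members, except possibly the last, lie over $z$ and have the base of $w$.*

*Proof.* By (6) and (7), the bases of corresponding descendants in Step 2 differ by at most $5\sigma_{i+1}\le r_{i+1}/\ell'$. So (T3′) applies to them.

Start from $w$, and keep the frame of the second active team. Move the first active team backwards along its chain from Step 3, then along the chains given by (T3′), and then forwards to its tuple in $w'$. Give it the frame that it has in $w'$. Keeping this frame, move the second active team in the same way.

Next move the parameter to that of $w'$ in $r_{i+1}$-close steps. In one last step, change the base and the inactive crew to those of $w'$.

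Before the last step, the increment differs from $D(z)$ by at most $2\Lambda R_{i+1}$ plus a negligible amount. The base errors in (8) are at most $3\sigma_{i+1}$ and $7\sigma_i$ respectively, plus terms that total less than $\sigma_{i+1}$ by (6) and (7). Hence these configurations lie over $z$. ∎

Call $w$ an *offspring* of $z$ if it is joined to a child of $z$ by a chain of constant base whose members all lie over $z$.

Take a chain of constant base at level $i$, and an offspring $w$ of its first member. Choose children of its members with the base of $w$, and connect them by Lemma 5.3. This gives a chain of constant base that starts at $w$ and ends at a child of the last member. We call it a *lift*. It consists of offspring of the members of the given chain, and consecutive members lie over adjacent configurations.

The next lemma uses the frames of level $i$ to cancel the displacement along a lift.

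**Lemma 5.4.** *Let $w=w^0,\dots,w^{j^*}$ be a lift, with $w^j$ lying over $z^j$. Suppose that $g_j=D(w^j)-D(w)$ satisfies $|g_j|\le R_i/3$ for all $j$. Let $R_{i+1}/(100n)\le s\le R_{i+1}/10$. Then there is a chain of constant base, starting at $w$, on which $|D-D(w)|\le2s$ and for which one of the following holds.*

*(a) Its last member has the parameter of $w^{j^*}$, and $\operatorname{dist}(g_{j^*},E)\le s$ for the subspace $E$ of each frame of $z^{j^*}$.*

*(b) It contains $k+1$ configurations with a common frame, at which $D-D(w)$ is within $s/(100n)$ of*
$$se_0,\ s(e_0+e_1),\ \dots,\ s(e_0+e_k)$$
*respectively, for some orthonormal vectors $e_0,\dots,e_k$.*

*Proof.* Let $(E_1,\psi_1)$ and $(E_2,\psi_2)$ be the frames of $z^j$. Modify $w^j$ by placing the two corresponding teams at $\psi_1(y_1)$ and $\psi_2(y_2)$. A team without a frame stays where it is and has $y=0$.

By (6) and (7), the result is a configuration of level $i+1$. It has the frames of $w^j$, which belong to the other crew. Up to a negligible error, its value of $D-D(w)$ is the *residual* $g_j+y_1+y_2$. Any continuous motion of $(y_1,y_2)$ is followed, with negligible error, by a chain of configurations: take steps of length $\eta R_i$, one team at a time.

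Say that team $a\in\{1,2\}$ *compensates* if the residual is orthogonal to $E_a$. Starting from $j=0$ and $y_1=y_2=0$, repeat the following operations. In each round, $a$ is a team whose frame is common to $z^j$ and $z^{j+1}$.

1. Move $y_a$ along a segment until team $a$ compensates. The length of the residual does not increase.
2. Shrink the other vector linearly to zero, adjusting $y_a$ so that team $a$ continues to compensate.
3. Pass from $j$ to $j+1$, keeping $y_a$. This is a single step of a chain, because the frame is common and the other vector is zero. The residual changes negligibly. Then repeat operation 1.

At $j=j^*$, perform operations 1 and 2 for each framed team in turn. After each round one vector is zero and the other has length at most $R_i/3$. So both vectors always have length at most $2R_i/3$.

Stop as soon as a team compensates and the residual has length at least $s$. If this never happens, (a) holds.

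If it does happen, the residual has length $s$ up to a negligible error. Let $e_0$ be its direction, and let $e_1,\dots,e_k$ be an orthonormal basis of $E_a$. For each $l\ge1$, move $y_a$ to $y_a+se_l$ and back. This gives (b). ∎

Alternative (b) is impossible when $k=n$.

### 5.5. Raising the rank

Call a configuration $z$ of level $i$ *blocked* if there is a chain of constant base from $z$ to some $z'$ such that
$$|D-D(z)|<R_i/4\ \text{ along the chain},\qquad\operatorname{dist}\big(D(z')-D(z),E\big)>R_i/(100n),$$
where $E$ is the subspace of a frame of $z'$. The next lemma shows that this property passes to the next level with no loss in the constants.

**Lemma 5.5.**

*(1) Suppose that (b) holds at $w$ with $s=R_{i+1}/10$. Then every member of a chain of constant base that starts at $w$, and on which $|D-D(w)|\le R_{i+1}/(50n)$, is blocked.*

*(2) If $w$ is an offspring of a blocked configuration, then a chain as in (b) exists for every $s$ allowed in Lemma 5.4.*

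*Proof.* (1) Let $E$ be the subspace of the common frame in (b). The span of $e_0,\dots,e_k$ contains a unit vector orthogonal to $E$. Its scalar product with at least one of $e_0,e_0+e_1,\dots,e_0+e_k$ has modulus at least $1/(2n)$. So at one of the configurations in (b),
$$\operatorname{dist}(D-D(w),E)\ge\frac s{2n}-\frac s{100n}>\frac{R_{i+1}}{25n}.$$
From any member of the given chain, return to $w$ and then proceed to this configuration. Both inequalities in the definition hold.

(2) Lift the chain in the definition of "blocked", starting at $w$. Then
$$|g_j|\le\frac{R_i}4+6\Lambda R_{i+1}\le\frac{R_i}3,\qquad\operatorname{dist}(g_{j^*},E)\ge\frac{R_i}{100n}-6\Lambda R_{i+1}>s.$$
Thus Lemma 5.4 applies, and (a) is excluded. ∎

Put $A'=\max\{L,400n^2/\theta'\}$.

**Lemma 5.6.** *Suppose that every $v_\tau$ is a $\mathcal V$-control. Then a blocked configuration $z$ of level $i_0$ is the top vertex of a tower of rank $k+1$ on $J$, with constants $(\theta',A')$.*

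*Proof.* Put $s_i=R_i/(100n)$ and $G_{r_{i_0}}=\{z\}$. Suppose that $G_{r_i}$ has been defined and consists of blocked configurations. For each offspring $w$ of one of them, choose by Lemma 5.5(2) a chain $\Gamma(w)$ as in (b), with $s=s_{i+1}$. Let $G_{r_{i+1}}$ be the union of these chains. Its members are blocked, by both parts of Lemma 5.5. Adjacency and children are those of configurations.

Let $\mathcal U$ consist of the controls that equal some $v_\tau$ outside the $I_c$ and belong, on each $I_c$, to the compact set of its tower. This is a compact set of $\mathcal V$-controls. Property (T1) follows from (9) and the bounds on increments already noted. Property (T2) holds by construction, and (T3) follows from Lemma 5.3.

For (T4) we prove the following claim. If $i_0<j\le i$, then each vertex of $G_{r_i}$ lies on a chain in $G_{r_i}$, of constant base and of diameter at most $R_j$, that contains increments within $s_j/(50n)$ of
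$$y,\quad y+s_je_0,\quad y+s_j(e_0+e_l)\quad(1\le l\le k),$$
for some $y$ and some orthonormal $e_0,\dots,e_k$.

For $i=j$, use $\Gamma(w)$. Its diameter is at most $4s_j$ and the error is at most $s_j/(100n)$.

Now take a vertex on $\Gamma(w)$, where $w$ is an offspring of $z'\in G_{r_i}$. Traverse the chain already found for $z'$, starting from $z'$. Lift it starting at $w$, and attach $\Gamma(w)$. This adds at most $3\Lambda R_{i+1}$ to the error and at most $7\Lambda R_{i+1}$ to the diameter. Since $\sum_{i\ge j}R_{i+1}\le2\theta'R_j$, the choice of $\theta'$ proves the claim.

The matrix with columns $e_0,e_0+e_1,\dots,e_0+e_k$ has least singular value at least $1/(2\sqrt n)$. The matrix of differences of the increments in the claim therefore has least singular value at least $s_j/(4n)$.

Given $A'r_i\le s\le r_{i_0}$, take the least $j$ with $R_j\le s$. Then $i_0<j\le i$ and $s_j/(4n)\ge\theta's/(400n^2)\ge s/A'$. This proves (T4). ∎

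Let $(x,v)$ be a relaxed process. A *thread* along it is a sequence of configurations $z_i$, defined for all large $i$, with the following properties:

- each has base $x(\alpha)$ and parameter 0, and refers to the constant path $v_\tau=v$;
- each is a child of the preceding one;
- the increments of their vertices converge to the increments of $x$ across the intervals $I_c$.

In particular $D(z_i)\to x(\beta)-x(\alpha)$. Call $J$ *joinable* if some $\mathcal V$-control steers $x(\alpha)$ exactly to $x(\beta)$.

**Proposition 5.7.** *Suppose that $J$ has a thread along $(x,v)$ and is not joinable. Then $k<n$. Moreover, there are towers of rank $k+1$ on $J$, with constants $(\theta',A')$ and arbitrarily small top scale $r^*$, whose top vertex has base $x(\alpha)$ and increment within $A'r^*$ of $x(\beta)-x(\alpha)$.*

*Proof.* Fix a large $i$. For $u\in\mathcal V$, let $v_\tau$ equal $u$ up to time $\alpha+\tau\ell$, and $v$ afterwards. By (4) we can choose $u$ so that 0 and 1 are $r_i$-close. The thread is unaffected, since $v_0=v$. Changing the parameter of $z_i$ to 1 gives an adjacent configuration.

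We thus have, for $j=i$, a chain of constant base that starts at $z_j$, ends at parameter 1, and satisfies $|D-D(z_j)|\le R_j/5$. Given such a chain at level $j$, lift it starting at $z_{j+1}$, and apply Lemma 5.4 with $s=R_{j+1}/10$. Alternative (a) gives such a chain at level $j+1$.

Suppose that (a) occurs at every level. The last members of these chains then have parameter 1, and their increments tend to $x(\beta)-x(\alpha)$. By (9) and the compactness of the towers' control sets, $J$ is joinable. This contradicts the hypothesis.

So (b) occurs at some level. Hence $k<n$, and some $z_j$ with $j>i$ is blocked, by Lemma 5.5(1). Also
$$|D(z_j)-(x(\beta)-x(\alpha))|\le6\Lambda\theta'R_j<A'r_j.$$

Now replace $v$, in the definition of $v_\tau$, by some $u'\in\mathcal V$. By (4), all nominal trajectories can be made to change arbitrarily little. The chain that shows $z_j$ to be blocked is finite, and all the conditions on it that involve nominal trajectories are strict inequalities. So $z_j$ remains blocked, and its increment remains within $A'r_j$ of $x(\beta)-x(\alpha)$. Apply Lemma 5.6. ∎

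### 5.6. Proof of Thm. 2.1

**Step 1: constants and intervals.** Start with $(\theta_0,A_0)=(1/2,2)$. For $k=0,\dots,n$, the preceding construction gives $N_k,L_k,\Lambda_k$ and $(\theta_{k+1},A_{k+1})$, with $N_0=0$. Put $N=\max N_k$ and $\vartheta=\theta_{n+1}^2$. All these numbers depend only on $n$.

Divide $[0,T]$ into intervals of a small common length $\ell$. These have *generation* $n$. Divide each interval of generation $k\ge1$ into $M$ equal intervals of generation $k-1$. Here $M\ge\max\{20,N\}$ will be large. Put $\zeta=nNT/M$, and require $4\zeta<\rho$.

We work with partitions of $[0,T]$ into such intervals. A member of generation $k$ is of one of two kinds.

- It is *equipped* if $N_k$ of its $M$ subintervals carry towers of rank $k$ with constants $(\theta_k,A_k)$. For $k=0$ this is no condition.
- It is *frozen* if $k<n$ and it carries a tower of rank $k+1$ with constants $(\theta_{k+1},A_{k+1})$.

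A *unit* is a member of the partition other than an equipped interval of generation 0. Its *width* $\omega$ is the length of the interval or intervals that carry its towers.

A *position* of a frozen unit is a vertex of its tower, and its *successors* are its children. A position of an equipped unit, at scale $r_i$, consists of vertices and frames arranged as in a configuration of level $i$. Its successors are obtained by Steps 1–3 in the definition of a child, with any bases permitted by (T2).

There is a constant $A_*$, depending only on $n$, such that passing from a position at scale $r$ to a successor changes the increment of each vertex by at most $A_*r$. We take $A_*$ at least as large as every $A_k$ and $\Lambda_kL_k$, and put $A^*=3A_*/\vartheta$.

A position at scale $r$ *fits* a process $(x,v)$ if each of its vertices $p$, of scale $r_p$ on an interval $[\alpha,\beta]$, satisfies
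$$
|b(p)-x(\alpha)|\le\frac{r_p}{100\,\omega},\qquad|D(p)-(x(\beta)-x(\alpha))|\le A^*r.\tag{10}
$$
A *track* is an infinite sequence of successive positions that fit the process and whose increments converge to those of $x$.

A track of an equipped unit gives a thread. Indeed, for small $\ell$, (7) shows that the nominal values $X_c$ at level $i$ are within $2NA^*r_i\le\sigma_{i+1}/2$ of the corresponding values of $x$. By (10), the bases chosen at level $i+1$ are within $\sigma_{i+1}/5$ of those values of $x$. So (8) and the condition on children hold. An equipped interval of generation 0 has a trivial thread.

**Step 2: restoring the endpoint constraint.** Let $Z$ be the union of the intervals that carry the towers of the units.

*Claim.* The following holds if $M$ is large enough, depending only on $n,K,T$. Let $a$ have its endpoints in $C$, with $d(a,\bar a)\le2\zeta$. Suppose that $|Z|\le\zeta$ and $0<\delta\le\zeta$. Suppose also that every unit has a position that fits $a$, at a scale in $[\vartheta\omega\delta,\omega\delta]$. Then there is a process $a'$ with endpoints in $C$ such that:

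- every unit has a track along $a'$;
- $v'$ is a $\mathcal V$-control on each tower interval;
- $|x'(0)-x(0)|+|\{v'\ne v\}\setminus Z|\le\delta$.

To prove the claim, put $a_0=a$. Suppose that $a_j=(x_j,v_j)$ has its endpoints in $C$ and is fitted by positions whose scales are $\vartheta^j$ times the original ones.

In each unit, pass to successors until the scale has been multiplied by $\vartheta$. Give each new vertex the base $x_j(\alpha)$, where $\alpha$ is the left end of its interval. This is allowed by (10) and (T2). Since $\vartheta=\theta_{n+1}^2$, every vertex is renewed.

On $Z$, replace $v_j$ by the controls that (T1) associates with the final vertices. Keep the initial state, and call the resulting process $\tilde a_j$.

On a tower interval of length $\omega$, the increment starting from $x_j(\alpha)$ changes by at most $c\vartheta^j\omega\delta$, where $c$ depends only on $n$. Outside the interiors of the tower intervals we therefore have
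$$|\tilde x_j-x_j|\le ce^T\vartheta^j\delta\,|Z|.$$

By stability there is $a_{j+1}$, with endpoints in $C$ and with the control of $\tilde a_j$ on $Z$, such that
$$d(\tilde a_j,a_{j+1})\le Kce^T\vartheta^j\delta\zeta.$$
Choose $M$ so large that this distance is at most $\vartheta^{j+2}\delta/400$, and that the same bound holds for $|x_{j+1}-x_j|$ at the ends of the tower intervals. All these processes remain within $4\zeta<\rho$ of $\bar a$, so stability continues to apply.

A vertex created at stage $j$ has $r_p\ge\vartheta^{j+2}\omega\delta$. All later changes of the state at the left end of its interval total at most
$$\vartheta^{j+2}\delta/200\le r_p/(200\omega).$$
Together with (T1), this shows that the new positions fit $a_{j+1}$. So the induction continues.

The initial states and the controls off $Z$ form Cauchy sequences. On $Z$ the controls lie in compact sets, so a subsequence converges. Let $a'$ be the limit. Its endpoints lie in $C$, because $C$ is closed.

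The increments of the vertices converge to those of $x'$. At scale $r$ they are therefore within $2A_*r$ of their limits. Hence the positions reached after the first stage form tracks along $a'$. This proves the claim.

**Step 3: a finite procedure.** Begin with $a=\bar a$ and the partition into intervals of generation 0, all equipped.

Suppose that some equipped interval $J$, of generation $k$, is not joinable for the current process. By Proposition 5.7, $k<n$, and $J$ carries a tower of rank $k+1$ whose top vertex fits the process. Its top scale $r^*$ can be as small as we wish.

Declare $J$ frozen, and put $\delta=r^*/|J|$. When $\delta$ is small, the tracks of the other units supply fitting positions at the scales required in Step 2. Apply Step 2.

It may now happen that the interval $J'$ of generation $k+1$ that contains $J$ has $N_{k+1}$ frozen subintervals of generation $k$. In that case, replace all members of the partition inside $J'$ by $J'$ itself, equipped with those $N_{k+1}$ towers.

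To obtain a position of $J'$, take vertices from their tracks at scales $r_i$ and $r_{i-1}$, for a large $i$. Then move the two active teams to frames by Lemma 5.2. The bases do not change, and the errors in the increments are at most
$$2A_*r_i/\vartheta+A_*r_i\le A^*r_i.$$
So this position fits the process. Apply Step 2 again, with $\delta=r_i/|J|$.

Repeat these operations while some equipped interval is not joinable. Each interval is frozen at most once, so the procedure terminates.

Among the $M$ subintervals of any interval, at most $N$ are ever frozen. The union of all intervals that are ever frozen therefore has measure at most $nNT/M=\zeta$. It contains every set $Z$ that is used. Choose the successive numbers $\delta$ with sum at most $\zeta$. Then $d(a,\bar a)\le2\zeta$ throughout, as Step 2 requires.

**Step 4: conclusion.** The final process has its endpoints in $C$. It has a $\mathcal V$-control on every frozen interval, and every equipped interval is joinable. On each equipped interval, replace the control by a joining $\mathcal V$-control.

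This leaves the states at all partition points unchanged. We obtain an admissible trajectory of a $\mathcal V$-control, at uniform distance at most $4e^T\zeta+2\ell$ from $\bar x$. Since $M$ can be arbitrarily large and $\ell$ arbitrarily small, Thm. 2.1 is proved. ∎

## 6. A Special Case: Bang-Bang Approximation

For affine dynamics, the sharp inclusion gives a statement that involves only ordinary processes.

**Theorem 6.1.** *Let $f(t,x,u)=f_0(t,x)+B(t,x)u$, and let $U(t)\equiv U$ be compact and convex. Let $(\bar x,\bar u)$ be admissible for $(S)$, and assume (H1)–(H3). Suppose that it has no abnormal multiplier set, where (ii) is now the usual inclusion*
$$-\dot p(t)\in\mathrm{co}\,\partial_xH(t,\bar x(t),q(t),\bar u(t)).$$
*Then $\bar x$ is a uniform limit of admissible trajectories whose controls take their values in the extreme points of $U$ and have finitely many switchings.*

*Proof.* These controls form a class $\mathcal V$ that is closed under finite concatenation. By Thm. 3.1(a), it suffices to show that $\mathcal V$ is dense.

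Every relaxed control has the same vector field as a $U$-valued control. The latter is an a.e. limit of $U$-valued step functions. Each value of a step function is a finite convex combination of extreme points, and rapid periodic switching among those points converges weakly\* to that value.

This gives (3) for any finite set of vectors $e$. The Lipschitz condition in (H2) extends it to all $|e|\le\epsilon$. ∎
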